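# A Sharp Dimension-Gap Threshold for Off-Manifold Adversarial Vulnerability

Claude

*Autonomous unpublished manuscript*

## Abstract

Haldar, Xing and Song (2024) bounded the strength of on-manifold and off-manifold attacks on two-layer ReLU networks trained on $k$ nearly orthogonal clusters. Their off-manifold bound needs the gap $g$ between the ambient and intrinsic dimensions to be at least of order $k^2$. We show that off-manifold attacks require no assumption on the geometry of the intrinsic data, and that the critical gap is $g=k/2$. Above it, an off-manifold perturbation can replace any attack, on all KKT points of the margin problem at once. Below it, some KKT points resist off-manifold perturbations of every size. For nearly orthogonal clusters, we reduce the earlier off-manifold $\ell_\infty$ bound by a factor of at least order $\sqrt{k\ln g}$, improve the dependence on class imbalance, and remove the upper limit on the ambient variance. Lower bounds show that our off-manifold rates are optimal.

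## 1 Introduction

A neural network can be accurate on fresh data and still change its prediction under a tiny perturbation of the input (Szegedy et al., 2014). One explanation is geometric. The data occupy a low-dimensional part of the input space, so training says little about where the decision boundary should lie in the remaining directions (Shamir et al., 2021).

Haldar, Xing and Song (2024), cited below as HXS, made this quantitative. In their model, $k$ clusters of intrinsic dimension $d$ are embedded in $\mathbb R^D$, and each receives a Gaussian shift with coordinate variance $\tau^2$. They separate *natural* (on-manifold) attacks from *unnatural* (off-manifold) ones and bound both in terms of the gap $g=D-d$.

Their theorem leaves three questions open. It assumes nearly orthogonal clusters, a geometry that causes vulnerability even without a gap (Frei et al., 2023). Does a gap produce attacks on other data? How large must the gap be? And are the bounds tight? We answer all three.

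**Theorem 1.1 (Informal version of Theorems 4.2–4.4).** *Suppose $g$ exceeds $k/2$ by a constant factor and the observation noise is too small to cancel the shifts.*

- *For any intrinsic data with inputs of norm at most $R$, one off-manifold vector of $\ell_\infty$ norm $O(R^2\sqrt k/(\tau g))$, added or subtracted, flips every converged network at every such input.*
- *For balanced, nearly orthogonal clusters with $g\ge d$, the smallest off-manifold attack has $\ell_\infty$ norm $\Theta\big((d+g\tau^2)/(\tau g\sqrt k)\big)$.*

*The first rate and the constant $1/2$ cannot be improved.*

Table 1 compares the rates in the regime that HXS cover.

| Attack | HXS, upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Off-manifold, $\ell_2$ | $d/(c\tau\sqrt{gk})$ | $d/(\tau\sqrt{cgk})$ | $d/(\tau\sqrt{gk})$ |
| Off-manifold, $\ell_\infty$ | $d\sqrt{\ln g}/(c\tau g)$ | $d/(\tau g\sqrt{ck})$ | $d/(\tau\sqrt{gDk})$ |
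| On-manifold, $\ell_2$ | $\sqrt d/(c\sqrt k)$ | $\sqrt{d/(ck)}$ | $\sqrt{d/k}$ |

*Table 1: Attack strengths up to constants. Here $c$ is the fraction of clusters in the smaller class. The lower bounds hold at every KKT point.*

## 2 Related Works

**Attacks and the dimension gap.** HXS is the closest work, and we use its data model. A follow-up by Haldar, Xing, Song and Lin (2024) studies a different cause of vulnerability in linear models: slow convergence along low-variance directions. Melamed et al. (2023) treat data lying exactly in a subspace. Their attack uses weights left over from initialization, which vanish in the limit studied here.

**Attacks caused by implicit bias.** Vardi et al. (2022) and Frei et al. (2023) prove that KKT points are non-robust on nearly orthogonal points and clusters. Li et al. (2025) prove a finite-time counterpart for orthogonal clusters. The idea of pushing all positive neurons one way and all negative neurons the other comes from the first two papers. Lemma C.5 adapts the multiplier estimates of Frei et al. One of our examples uses the two-neuron structure of networks trained on orthogonally separable data (Phuong and Lampert, 2021; Lyu et al., 2021).

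**Random convex geometry.** Our threshold comes from the classical fact that about $2g$ random points in $\mathbb R^g$ can be linearly separated (Wendel, 1962; Cover, 1965). We use the quantitative form given by Gordon's inequality (Gordon, 1985; see also Stojnic, 2013). To control $\ell_\infty$ norms we project a Gaussian vector onto a section of the cube, an idea from discrepancy theory (Rothvoss, 2017).

## 3 Problem Setup

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

### 3.1 Data

Fix a $D\times d$ matrix $M$ with orthonormal columns and cluster labels $y^{(1)},\dots,y^{(k)}\in\{\pm1\}$. Let $Q_\pm$ be the set of clusters with label $\pm1$. Put $k_\pm=|Q_\pm|\ge1$ and $c=\min(k_+,k_-)/k$.

Draw independent shifts $\zeta_1,\dots,\zeta_k\sim N(0,\tau^2I_D)$, where $\tau>0$. The $n$ training samples are divided into nonempty clusters $I_1,\dots,I_k$, and
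$$\tilde x_i=Mx_i+\zeta_r+\omega_i,\qquad y_i=y^{(r)}\qquad(i\in I_r).$$
The intrinsic signals $x_i\in\mathbb R^d$ are arbitrary, and the noise satisfies $\|\omega_i\|\le\bar\omega$. Both may depend on the shifts.

### 3.2 Data Interpretation

The signals may lie on a curved subset of $\mathbb R^d$, the classes need not be linearly separable there, and $k$ may be far larger than $d$. The case $n=k$ describes an arbitrary low-dimensional data set observed with independent Gaussian noise.

### 3.3 Neural Network

With $\phi(s)=\max(s,0)$, the classifier is
$$\mathcal N_\theta(x)=\sum_jv_j\phi(w_j^\top x+b_j).$$
The width is arbitrary and both layers are trained.

### 3.4 Expression for Network Parameters

Consider gradient flow on the exponential or logistic loss. Lyu and Li (2020) show that once the loss is small enough, every limit direction is, after rescaling, a KKT point of
$$\min\tfrac12\|\theta\|^2\quad\text{subject to}\quad y_i\mathcal N_\theta(\tilde x_i)\ge1\quad(i\in[n]).$$
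Our theorems concern these points. A KKT point is feasible and satisfies
$$(w_j,b_j)=v_j\sum_i\lambda_iy_i\phi'_{ij}\,(\tilde x_i,1),\qquad v_j=\sum_i\lambda_iy_i\phi(w_j^\top\tilde x_i+b_j).\tag{1}$$
Here $\lambda_i\ge0$ vanishes unless $y_i\mathcal N_\theta(\tilde x_i)=1$, and $\phi'_{ij}\in[0,1]$ is a subgradient of $\phi$ at $w_j^\top\tilde x_i+b_j$.

### 3.5 Volatile Biases

Let $P_o=MM^\top$ and $P=I_D-P_o$. A vector is *on-manifold* if it lies in the range of $P_o$. It is *off-manifold* if it lies in the range $V$ of $P$, which has dimension $g$. Off-manifold perturbations act only through the components $Pw_j$, which HXS call volatile biases.

### 3.6 Assumptions

Fix $\varepsilon\in(0,1)$. Our general theorem uses two conditions, and neither involves the intrinsic signals.

- **(A1)** $k\le2(1-\varepsilon)^2g$.
- **(A2)** $g\tau^2\ge16k\bar\omega^2/\varepsilon^2$.

For two-sided rates we also fix deterministic means $\mu_1,\dots,\mu_k\in\mathbb R^d$ and a radius $\nu\ge0$. The center of cluster $r$ is $m_r=M\mu_r+\zeta_r$. Put
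$$h=d+D\tau^2,\qquad h_o=d+d\tau^2,\qquad p=\max_{q,r}\big|\langle\mu_q,\mu_r\rangle-d\,\mathbf 1_{q=r}\big|.$$

- **(A3)** Each training input is within distance $\nu$ of its center, $k(p+3\nu\sqrt h+1)\le h/10$, and $\sqrt D\ge120k$.
- **(A4)** Condition (A3) holds with $d$ in place of both $h$ and $D$.

Condition (A4) implies (A3), and its two inequalities do not involve $\tau$. At fixed $\tau$, the inequalities in (A3) hold for any means once $g$ is large enough.

## 4 Main Results

Set
$$B=2\sqrt{\ln(16/\varepsilon)},\quad\delta_1=3e^{-\varepsilon^2g/32},\quad\delta_2=3e^{-D/(28800k)},\quad\delta_3=3e^{-d/(28800k)}.$$
Probabilities refer to the shifts. We have not optimized the numerical constants.

**Definition (Nice examples and attack radii).** A point $x$ is a *nice example* of cluster $r$ if $\|x-m_r\|\le\nu$. Its label is $y^{(r)}$. For a point $x$ with label $y$, let
$$\rho_\perp(x)=\inf\{\|z\|:z\in V,\ y\mathcal N_\theta(x+z)\le0\}.$$
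Define $\rho_\parallel$ in the same way with on-manifold $z$. Write $\rho_\perp^\infty$ and $\rho_\parallel^\infty$ for the $\ell_\infty$ versions.

We first record that nice examples are classified correctly, with no upper limit on $\tau$.

**Theorem 4.1 (Generalization).** *Assume (A3). With probability at least $1-\delta_2$, every KKT point satisfies $1/3\le y\mathcal N_\theta(x)\le2$ at every nice example $x$ with label $y$.*

The next theorem needs neither (A3) nor (A4). Let $\Gamma$ be the largest operator norm of a $D\times k$ matrix formed by choosing one training input from each cluster.

**Theorem 4.2 (Arbitrary intrinsic data).** *Assume (A1) and (A2). With probability at least $1-\delta_1$, the following hold for all training sets of the form in Section 3.1 simultaneously.*

*(a) For every $z\in\mathbb R^D$ there is an off-manifold $u$ with*
$$\|u\|\le\frac{4\Gamma\|z\|}{\varepsilon\tau\sqrt g},\qquad\|u\|_\infty\le\frac{4B\Gamma\|z\|}{\varepsilon\tau g},$$
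*such that $\mathcal N_\theta(x-u)\le\mathcal N_\theta(x+z)\le\mathcal N_\theta(x+u)$ for every KKT point $\theta$ and every $x\in\mathbb R^D$.*

*(b) For every $R>0$ there is an off-manifold $u$, not depending on the signals or the noise, with*
$$\|u\|\le\frac{8R^2\sqrt k}{\varepsilon\tau\sqrt g},\qquad\|u\|_\infty\le\frac{8BR^2\sqrt k}{\varepsilon\tau g},$$
*and the following property. If all training inputs have norm at most $R$, then every KKT point satisfies $\mathcal N_\theta(x-u)\le-1$ and $\mathcal N_\theta(x+u)\ge1$ whenever $\|x\|\le R$.*

*(c) Suppose also that $n=k$, $\bar\omega=0$ and $k\le(1-\varepsilon)^2g$. Then $u$ in (a) can be replaced by an off-manifold vector with the same norm bounds such that $Wu=Wz$ for every matrix $W$ whose rows lie in the span of the training inputs.*

Part (a) converts any successful attack into an off-manifold one, without knowledge of the network. In part (b), take $g\tau^2\asymp d$ and $R^2\asymp d$. The $\ell_\infty$ strength is then $O(\sqrt{kd/g})$, which tends to zero as the gap grows, whatever the geometry of the data.

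Part (c) applies at any depth. If a network sees its input only through a fully connected layer $Wx$, each subgradient with respect to $W$ at $\tilde x_i$ has the form $a\tilde x_i^\top$. The rows of $W$ at a KKT point therefore lie in the required span, and the network gives identical outputs at $x+u$ and $x+z$.

For nearly orthogonal clusters we obtain smaller attacks, together with lower bounds.

**Theorem 4.3 (Two-sided rates).**

*(a) Assume (A1)–(A3). With probability at least $1-\delta_1-\delta_2$, there are off-manifold vectors $u_+,u_-$ with*
$$\|u_y\|\le\frac{18h}{\varepsilon\tau\sqrt{gk_{-y}}},\qquad\|u_y\|_\infty\le\frac{18Bh}{\varepsilon\tau g\sqrt{k_{-y}}},$$
*such that every KKT point and every nice example $x$ with label $y$ satisfy*
$$y\mathcal N_\theta(x-yu_y)\le-1,\qquad\rho_\perp(x)\ge\frac{h}{15\tau\sqrt{gk}},\qquad\rho^\infty_\perp(x)\ge\frac{h}{15\tau\sqrt{gDk}}.$$

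*(b) Assume (A4). With probability at least $1-\delta_2-\delta_3$, there are on-manifold vectors $u_+,u_-$ with $\|u_y\|\le6h/\sqrt{h_ok_{-y}}$, such that every KKT point and every nice example $x$ with label $y$ satisfy*
$$y\mathcal N_\theta(x-yu_y)\le-1,\qquad\rho_\parallel(x)\ge\frac h{6\sqrt{h_ok}}.$$

*In both parts the vectors can be computed from the centers and the model parameters, without the training sample. The single vector $u_++u_-$ works for both labels.*

Fix $\varepsilon$, suppose $c$ is bounded below, and assume (A1), (A2) and (A4). Theorem 4.3 then gives
$$\rho_\perp\asymp\frac{d+D\tau^2}{\tau\sqrt{gk}},\qquad\frac{\rho_\perp}{\rho_\parallel}\asymp\sqrt{\frac{d(1+\tau^2)}{g\tau^2}},\qquad\rho^\infty_\perp\asymp\frac1{\sqrt k}\Big(\frac d{\tau g}+\tau\Big),$$
where the last estimate assumes $g\ge d$. Off-manifold attacks thus become the cheaper ones in $\ell_2$ at $g\tau^2\asymp d(1+\tau^2)$. At fixed $\tau$, enlarging the gap further does not keep helping the attacker: the $\ell_2$ radius grows again, and the $\ell_\infty$ radius levels off at order $\tau/\sqrt k$.

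The on-manifold $\ell_\infty$ radius lies between $\rho_\parallel/\sqrt D$ and $\rho_\parallel$. For a uniformly random embedding and $c$ bounded below, the lower end is correct up to a factor $O(\sqrt{\ln D})$; see Section C.3. This agrees with the decay that HXS observed in simulations with random $M$.

Our last theorem shows that conditions (A1) and (A2) are needed and that the off-manifold upper bounds are attained.

**Theorem 4.4 (Optimality).** *Let $n=k$ be even and fix $\varepsilon\in(0,1)$. Each statement holds with probability tending to one as $k\to\infty$.*

*(a) Let $1\le g\le(1-\varepsilon)^2k/2$ and $k_+=k_-$. For any $d$ and $\tau$, there are signals for which the noiseless training set has a KKT point with $Pw_j=0$ for all $j$.*

*(b) Let $d$ be large enough in terms of $k,g,\tau$. There are deterministic means satisfying (A4) with $\nu=0$ for which the training set $\{m_r\}$ has a KKT point with these properties, for all $r\in Q_+$:*

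- *if $1\le g\le(1-\varepsilon)^2k/2$ and $k_-\le c_\varepsilon k$, then $\rho_\perp(m_r)=\infty$, where $c_\varepsilon>0$ depends only on $\varepsilon$;*
- *if $g\ge k/2$, then $\rho_\perp(m_r)\ge h/(12\tau\sqrt{gk_-})$.*

*(c) Let $g\ge k/2$, $k_+=k_-$ and $R^2\ge64g\tau^2+4$. There is a noiseless training set in the ball of radius $R$ for which every KKT point has*
$$\rho_\perp(\tilde x_i)\ge\frac{R^2\sqrt k}{12\tau\sqrt g}\qquad(i\in[n]).$$
*If $g\tau^2\le k\bar\omega^2/8$, noise of norm at most $\bar\omega$ can be added so that every KKT point has $Pw_j=0$ for all $j$.*

Thus $k/2$ is the exact threshold in Theorems 4.2(b) and 4.3(a), and (A2) is necessary for Theorem 4.2(b) up to its constant. The $\ell_2$ upper bounds in both theorems have optimal order, including the dependence on $k_{-y}$. Since $\|z\|_\infty\ge\|z\|/\sqrt D$, so do the $\ell_\infty$ bounds when $g\ge d$.

**Rate comparison with HXS.** Their hypotheses imply ours with $\varepsilon=1/2$, $\bar\omega=1$ and $\nu=\sqrt2\ln d+1$, whenever their conclusion is non-vacuous:

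- Their quantity $\Delta'$ is at least $3\nu\sqrt d+1$, so their orthogonality condition gives $k(p+3\nu\sqrt d+1)\le d/10$. This forces $d\ge3600$, hence $\nu\ge12$ and $\sqrt d\ge360k$. So (A4) holds.
- Their condition $c_3>0$ gives $g\tau^2>650k^2$, which implies (A2).
- Their off-manifold failure bound is at least $8e^{-\sqrt g/(40k)}$. It is below one only if $g>1600k^2$, which implies (A1).

In this range $\delta_1+\delta_2\le6e^{-\sqrt g/(40k)}$ and $\delta_2+\delta_3\le6e^{-\sqrt d/(40k)}$, both below their failure bounds. Their assumptions also force $D\tau^2=O(d/k^2)$, so $h\asymp h_o\asymp d$, and Table 1 follows. Their on-manifold $\ell_\infty$ bound $O(\sqrt d/c)$ follows from our $\ell_2$ bound. Our attacks solve a convex feasibility problem, whereas theirs are signed sums of projected centers.

Their restriction on $D\tau^2$ excludes the crossover found above. In their regime, with balanced classes, off-manifold attacks cost at least of order $k$ times more in $\ell_2$ than on-manifold attacks.

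## 5 Discussion and Conclusion

Once $g$ passes $k/2$, the shifts separate the labels by chance. Every KKT point is monotone along a separating direction, so an attacker can control the output without touching the intrinsic signal. Near orthogonality only makes the attack cheaper.

**Limitations.** Theorem 4.4(a) and (b) exhibit particular KKT points, and we do not claim that random initialization selects them. The signals in parts (a) and (c) depend on the shifts, as Theorem 4.2 permits. The threshold $k/2$ is a worst case over data sets, and a particular data set can be vulnerable at a smaller gap. We have not determined the critical gap for balanced, nearly orthogonal clusters, or the on-manifold $\ell_\infty$ radius for each fixed embedding.

## A Proof Sketch

1. By (1), the network is a nondecreasing function of the $n$ numbers $y_i\langle\tilde x_i,x\rangle$.
2. Gordon's inequality and duality give an off-manifold vector that raises these numbers by at least a prescribed amount on each cluster. We search inside a section of a small cube, which controls the $\ell_\infty$ norm and loses almost no Gaussian width. This proves Theorem 4.2.
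3. Under (A3), every cluster carries total weight of order $1/h$. This determines how much each number must move and bounds the Lipschitz constant, giving Theorem 4.3.
4. Below the threshold, the shifts positively span $V$. Theorem 4.4 uses this to build KKT points with no off-manifold attack.

## B Definitions and Shorthands

Let $Z$ be the matrix with columns $\zeta_q$. The letter $\gamma$ denotes a standard Gaussian vector, and $\operatorname{gw}(T)=\mathbb E\max_{z\in T}\langle\gamma,z\rangle$ is the Gaussian width.

For a KKT point, put $J_\pm=\{j:\pm v_j>0\}$ and $a_{ij}=v_j^2\lambda_i\phi'_{ij}\ge0$. By (1),
$$L_j(x):=v_j(w_j^\top x+b_j)=\sum_ia_{ij}y_i(\langle\tilde x_i,x\rangle+1).\tag{2}$$
For either sign $y$,
$$y\mathcal N_\theta(x)=\sum_{j\in J_y}\phi(yL_j(x))-\sum_{j\in J_{-y}}\phi(-yL_j(x)).\tag{3}$$
These identities give the monotonicity property
$$y_i\langle\tilde x_i,x-x'\rangle\ge0\ \text{ for all }i\quad\Longrightarrow\quad\mathcal N_\theta(x)\ge\mathcal N_\theta(x').\tag{4}$$
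We also write
$$A_{qj}=\sum_{i\in I_q}a_{ij},\qquad A_q=\sum_{j\in J_{y^{(q)}}}A_{qj},\qquad A^*=\max_q\sum_jA_{qj}.$$

We use four published results. In the first two, $G$ is an $a\times b$ standard Gaussian matrix and $t\ge0$.

**(F1)** (Gordon, 1985.) Let $S$ be a compact subset of the unit sphere of $\mathbb R^a$, and $T$ a compact subset of the unit ball of $\mathbb R^b$. With probability at least $1-e^{-t^2/2}$,
$$\min_{s\in S}\max_{z\in T}s^\top Gz\ge\operatorname{gw}(T)-\operatorname{gw}(S)-t.$$
This is Gordon's comparison with the process $\langle\gamma,s\rangle+\langle\gamma',z\rangle$, followed by Gaussian concentration. The mean squared increments of that process exceed those of $s^\top Gz$ by $2(1-\langle s,s'\rangle)(1-\langle z,z'\rangle)$, which is nonnegative and vanishes when $s=s'$.

**(F2)** (Davidson and Szarek, 2001.) The largest singular value of $G$ is at most $\sqrt a+\sqrt b+t$. If $a\ge b$, the smallest is at least $\sqrt a-\sqrt b-t$. Each bound fails with probability at most $e^{-t^2/2}$.

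**(F3)** (Šidák, 1967.) A centered Gaussian vector $X$ satisfies $\Pr(\|X\|_\infty\le B)\ge\prod_l\Pr(|X_l|\le B)$.

**(F4)** (Talagrand, 1996.) A closed set $K$ satisfies $\mathbb E\operatorname{dist}(\gamma,K)^2\le2\ln(1/\Pr(\gamma\in K))$. This is the transportation inequality applied to the Gaussian measure conditioned on $K$.

## C Proofs

### C.1 High Probability Statements

Define
$$T_\perp=\{z\in V:\|z\|\le1,\ \|z\|_\infty\le B/\sqrt g\}.$$

**Lemma C.1.** *For every $M$, $\operatorname{gw}(T_\perp)\ge(1-\varepsilon/8)\sqrt g-1$.*

*Proof.* Let $\gamma$ be standard Gaussian in $V$. Its $l$-th ambient coordinate has variance $P_{ll}\le1$, and $\sum_lP_{ll}=g$. Coordinates with $P_{ll}=0$ vanish. For the others, $B^2\ge2$ and $e^{s-1}\ge s$ give
$$\Pr(|\gamma_l|>B)\le e^{-B^2/(2P_{ll})}\le P_{ll}e^{-B^2/2}=P_{ll}(\varepsilon/16)^2.$$
Let $K=\{z\in V:\|z\|_\infty\le B\}$. By (F3) and the inequality $-\ln(1-s)\le2s$ on $[0,1/2]$, we have $\ln(1/\Pr(\gamma\in K))\le2g(\varepsilon/16)^2$. Then (F4) gives $\mathbb E\operatorname{dist}(\gamma,K)\le\varepsilon\sqrt g/8$.

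Let $\gamma_K$ be the point of $K$ nearest to $\gamma$. Since $K$ is convex and contains $0$, $\|\gamma_K\|\le\|\gamma\|$. Hence $z=\gamma_K/\max(\sqrt g,\|\gamma\|)$ lies in $T_\perp$, and
$$\langle\gamma,z\rangle\ge\frac{\|\gamma\|^2-\|\gamma\|\operatorname{dist}(\gamma,K)}{\max(\sqrt g,\|\gamma\|)}\ge\frac{\min(\|\gamma\|^2,g)}{\sqrt g}-\operatorname{dist}(\gamma,K).$$
Take expectations, using $\mathbb E\min(\|\gamma\|^2,g)=g-\frac12\mathbb E\big|\|\gamma\|^2-g\big|\ge g-\sqrt{g/2}$. ∎

**Lemma C.2.** *Under (A1), with probability at least $1-\delta_1$ we have $\|PZ\|\le\frac{11}4\tau\sqrt g$ and*
$$\max_{z\in T_\perp}\sum_q\pi_qy^{(q)}\langle\zeta_q,z\rangle\ge\tfrac12\varepsilon\tau\sqrt g\,\|\pi\|\qquad\text{for all }\pi\in\mathbb R^k_+.\tag{5}$$
*If $k\le(1-\varepsilon)^2g$, the same statement holds with $\pi$ ranging over $\mathbb R^k$.*

*Proof.* The vectors $y^{(q)}P\zeta_q/\tau$ are independent standard Gaussians in $V$. The set $S$ of nonnegative unit vectors in $\mathbb R^k$ satisfies
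$$\operatorname{gw}(S)\le\mathbb E\|\phi(\gamma)\|\le\sqrt{k/2}\le(1-\varepsilon)\sqrt g.$$
Put $t=3\varepsilon\sqrt g/8-1$. If $t<0$, then $\delta_1>1$ and there is nothing to prove. Otherwise (F1) and Lemma C.1 give (5), except with probability $e^{-t^2/2}\le2e^{-\varepsilon^2g/32}$. Here we used $(s-1)^2\ge s^2/2-1$. For the last assertion, take $S$ to be the whole sphere, whose width is at most $\sqrt k$.

The bound on $\|PZ\|$ follows from (F2) with $t=\sqrt g/3$ and $k\le2g$. It fails with probability at most $e^{-g/18}\le e^{-\varepsilon^2g/32}$. ∎

**Lemma C.3.** *Under (A3), with probability at least $1-\delta_2$ the following hold.*

*(i) The Gram matrix of the centers is within $h/5$ of $hI$ in operator norm.*

*(ii) There are $e_{qr}\ge0$ with $\sum_qe_{qr}\le h/5$ such that all nice examples $x'$ of cluster $q$ and $x$ of cluster $r$ satisfy*
$$\big|\langle x',x\rangle+1-h\mathbf 1_{q=r}\big|\le e_{qr}.$$

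*Under (A4), with probability at least $1-\delta_3$, the Gram matrix of the vectors $P_om_q$ is within $h_o/5$ of $h_oI$.*

*Proof.* Let $U$ have columns $M\mu_q$, so that $\|U\|^2\le d+kp\le1.1h$. The Gram matrix of the centers is $U^\top U+D\tau^2I+H$, where
$$H=U^\top Z+Z^\top U+(Z^\top Z-D\tau^2I).$$
Put $t=\sqrt{D/k}/120\ge\sqrt k$. Apply (F2) to $Z/\tau$ and to its projection onto a fixed $k$-dimensional space containing the range of $U$. Except with probability $3e^{-t^2/2}=\delta_2$,
$$\|U^\top Z\|\le3t\tau\|U\|,\qquad\|Z^\top Z-D\tau^2I\|\le\tau^2(4t\sqrt D+4t^2).$$
Since $\tau^2\le h/D$,
$$\|H\|\le h\Big(\frac{10.3\,t}{\sqrt D}+\frac{4t^2}D\Big)\le\frac h{10\sqrt k}.$$
Together with $\|U^\top U-dI\|\le kp\le h/10$, this proves (i).

In particular $\|m_q\|\le1.1\sqrt h$, and (A3) gives $\nu\le\sqrt h/60$. Replacing two centers by nice examples therefore changes their inner product by at most $2.2\nu\sqrt h+\nu^2\le3\nu\sqrt h$. Take $e_{qr}=|H_{qr}|+p+3\nu\sqrt h+1$. Then $\sum_qe_{qr}\le\sqrt k\|H\|+h/10\le h/5$, proving (ii).

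For the last assertion, apply (i) in $\mathbb R^d$ to the vectors $\mu_q+M^\top\zeta_q$, with $d$ and $h_o$ in place of $D$ and $h$. ∎

**Lemma C.4.** *There is $a_\varepsilon>0$ with the following property. Let $k$ be even, let $1\le g\le(1-\varepsilon)^2k/2$, and fix $\chi\in\{\pm1\}^k$ with $\sum_q\chi_q=0$. With probability tending to one as $k\to\infty$, for every $z\in V$ there is $\pi\in[0,1]^k$ with*
$$\langle\chi,\pi\rangle=0,\qquad\sum_q\pi_q\langle\zeta_q,z\rangle\ge a_\varepsilon\tau k\|z\|.$$

*Proof.* Choose $b=b(\varepsilon)$ with $\mathbb E\min(\phi(\gamma_1),b)^2\ge(1-\varepsilon/8)^2/2$. Let
$$T=\{\pi\in\mathbb R^k_+:\|\pi\|\le1,\ \|\pi\|_\infty\le2b/\sqrt k,\ \langle\chi,\pi\rangle=0\}.$$
Form the vector with entries $\min(\phi(\gamma_q),b)$. The signs $\chi_q$ divide it into two halves. Scale down the half with the larger sum until the sums agree, and call the result $\hat\gamma$.

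By the law of large numbers, the scaling factor tends to one in probability, and $\|\hat\gamma\|\ge(1-\varepsilon/5)\sqrt{k/2}>\sqrt k/2$ with probability tending to one. On that event, $\hat\gamma/\|\hat\gamma\|$ lies in $T$ and has inner product at least $\|\hat\gamma\|$ with $\gamma$. As $0\in T$, it follows that $\operatorname{gw}(T)\ge(1-\varepsilon/4)\sqrt{k/2}$ for large $k$.

Apply (F1) with $S$ the unit sphere of $V$ and $t=(\varepsilon/4)\sqrt{k/2}$. For all $z\in V$ we obtain
$$\max_{\pi\in T}\sum_q\pi_q\langle\zeta_q,z\rangle\ge\tfrac\varepsilon2\tau\sqrt{k/2}\,\|z\|.$$
Multiply the maximizer by $\sqrt k/(2b)$ and take $a_\varepsilon=\varepsilon/(6b)$. ∎

### C.2 Generalization

**Lemma C.5.** *On the event of Lemma C.3(ii), every KKT point satisfies $hA^*\le5/3$ and $hA_r\ge2/3$ for all $r$. Every nice example $x$ of cluster $r$ satisfies*
$$|y^{(r)}\mathcal N_\theta(x)-hA_r|\le\tfrac13,\qquad\sum_j|L_j(x)|\le2.$$

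*Proof.* Write $y=y^{(r)}$ and $E_{rj}=\sum_qA_{qj}e_{qr}$. Then $\sum_jE_{rj}\le hA^*/5$. By (2) and Lemma C.3(ii),
$$|yL_j(x)-hA_{rj}|\le E_{rj}.\tag{6}$$
Since $\phi$ is 1-Lipschitz and $A_{rj}\ge0$, (3) gives
$$|y\mathcal N_\theta(x)-hA_r|\le hA^*/5.\tag{7}$$

Suppose $j\in J_{-y}$ and $A_{rj}>0$. Then some $i\in I_r$ has $\phi'_{ij}>0$. For this $i$ we have $w_j^\top\tilde x_i+b_j\ge0$, so $yL_j(\tilde x_i)\le0$, and (6) gives $hA_{rj}\le E_{rj}$. Summing over such $j$,
$$\sum_{j\in J_{-y}}A_{rj}\le A^*/5.\tag{8}$$

Feasibility implies $A^*>0$. A cluster $r$ attaining $A^*$ thus contains a point with $\lambda_i>0$, whose margin is exactly one. By (7) and (8),
$$hA^*\le hA_r+hA^*/5\le1+2hA^*/5.$$
Hence $hA^*\le5/3$, and the right side of (7) is at most $1/3$. Applying (7) to a training point of any cluster $r$ gives $hA_r\ge2/3$. Finally, (6) gives $\sum_j|L_j(x)|\le6hA^*/5\le2$. ∎

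*Proof of Theorem 4.1.* By Lemma C.5, $y\mathcal N_\theta(x)$ is within $1/3$ of $hA_r$, which lies in $[2/3,5/3]$. ∎

### C.3 Existence of Adversarial Perturbations

**Lemma C.6.** *Let $T$ be a compact convex subset of the unit ball, and let $\kappa>\eta\sqrt k\ge0$. Suppose vectors $f_1,\dots,f_k$ satisfy*
$$\max_{z\in T}\sum_q\pi_q\langle f_q,z\rangle\ge\kappa\|\pi\|\qquad(\pi\in\mathbb R^k_+).$$
*Given $t\in\mathbb R^k$, put $\varrho=\|t\|/(\kappa-\eta\sqrt k)$. Then there is $u\in\varrho T$ such that $\langle f_q+e,u\rangle\ge t_q$ for all $q$ and all $\|e\|\le\eta$.*

*If $\eta=0$ and the hypothesis holds for all $\pi\in\mathbb R^k$, one can have $\langle f_q,u\rangle=t_q$ for all $q$.*

*Proof.* For any probability vector $\pi$, we have $1\le\sqrt k\|\pi\|$, so
$$\max_{u\in\varrho T}\sum_q\pi_q\big(\langle f_q,u\rangle-t_q-\eta\varrho\big)\ge\big(\varrho\kappa-\|t\|-\eta\varrho\sqrt k\big)\|\pi\|=0.$$
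The minimax theorem gives one $u\in\varrho T$ with $\langle f_q,u\rangle\ge t_q+\eta\varrho$ for all $q$. Since $\|u\|\le\varrho$, the first claim follows. For the second, let $\pi$ range over the $\ell_1$ unit ball. The same argument gives $u$ with $-\max_q|\langle f_q,u\rangle-t_q|\ge0$. ∎

On the event of Lemma C.2, apply Lemma C.6 with $T=T_\perp$, $f_q=y^{(q)}P\zeta_q$, $\eta=\bar\omega$ and $\kappa=\varepsilon\tau\sqrt g/2$. Condition (A2) says that $\eta\sqrt k\le\kappa/2$. Vectors in $V$ are orthogonal to every $Mx_i$. So for each $t\in\mathbb R^k$ there is $u\in V$ with
$$y_i\langle\tilde x_i,u\rangle\ge t_q\quad(i\in I_q),\qquad\|u\|\le\frac{4\|t\|}{\varepsilon\tau\sqrt g},\qquad\|u\|_\infty\le\frac{4B\|t\|}{\varepsilon\tau g}.\tag{9}$$
Given $t$, this vector does not depend on the signals or the noise.

*Proof of Theorem 4.2.* (a) Use (9) with $t_q=\max_{i\in I_q}|\langle\tilde x_i,z\rangle|$, so that $\|t\|\le\Gamma\|z\|$. Then $y_i\langle\tilde x_i,u\pm z\rangle\ge0$ for all $i$, and (4) gives both inequalities.

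(b) Use (9) with $t_q=2R^2$. Let $\|x\|\le R$ and let $x'$ be any training input. Since $|\langle\tilde x_i,x-x'\rangle|\le2R^2$, (4) gives
$$\mathcal N_\theta(x-u)\le\mathcal N_\theta(x')\le\mathcal N_\theta(x+u).$$
Choose $x'$ from the negative class for the first inequality and from the positive class for the second.

(c) Use the last assertions of Lemmas C.2 and C.6 with $t_q=y_q\langle\tilde x_q,z\rangle$. Then $u-z$ is orthogonal to every training input. ∎

*Proof of Theorem 4.3.* We work on the events of Lemma C.3, and for part (a) also on that of Lemma C.2.

**Upper bounds.** Fix a label $y$. Set $t_q=9h/(2k_{-y})$ for $q\in Q_{-y}$ and $t_q=0$ otherwise, so that $\|t\|=9h/(2\sqrt{k_{-y}})$. Suppose $u$ satisfies $y_i\langle\tilde x_i,u\rangle\ge t_q$ for all $q$ and all $i\in I_q$. By (2),
$$yL_j(x-yu)\le|L_j(x)|-\sum_qA_{qj}t_q.$$
In (3), each term with $j\in J_y$ is therefore at most $|L_j(x)|$. For $j\in J_{-y}$ use $-\phi(-s)\le s$. For a nice example $x$, Lemma C.5 gives
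$$y\mathcal N_\theta(x-yu)\le\sum_j|L_j(x)|-\sum_{q\in Q_{-y}}A_qt_q\le2-3=-1.$$
For part (a), (9) supplies such a vector $u_y$ with the stated norms.

For part (b), apply Lemma C.6 with $T$ the on-manifold unit ball, $f_q=y^{(q)}P_om_q$ and $\eta=\nu$. Lemma C.3 allows $\kappa=\sqrt{0.8h_o}$, and (A4) gives $\nu\sqrt k\le\sqrt{h_o}/30$. Hence $\kappa-\eta\sqrt k\ge\frac34\sqrt{h_o}$, and $\|u_y\|\le6h/\sqrt{h_ok_{-y}}$.

In both parts the targets $t_q$ are nonnegative, so $u_++u_-$ meets the requirements for both labels.

**Lower bounds.** By (2), (3), Lemma C.5 and Cauchy–Schwarz,
$$|\mathcal N_\theta(x+z)-\mathcal N_\theta(x)|\le\frac{5\sqrt k}{3h}\,\Sigma(z),\qquad\Sigma(z)^2=\sum_q\max_{i\in I_q}\langle\tilde x_i,z\rangle^2.$$
For off-manifold $z$, Lemma C.2 and (A2) give
$$\Sigma(z)\le(\|PZ\|+\bar\omega\sqrt k)\|z\|\le3\tau\sqrt g\,\|z\|.$$
For on-manifold $z$, Lemma C.3 and (A4) give
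$$\Sigma(z)\le(\sqrt{1.2h_o}+\nu\sqrt k)\|z\|\le1.2\sqrt{h_o}\,\|z\|.$$
By Theorem 4.1, a successful attack changes the output by at least $1/3$. This gives both $\ell_2$ bounds. The $\ell_\infty$ bound follows from $\|z\|\le\sqrt D\|z\|_\infty$. ∎

**Random embeddings.** Suppose $M$ is uniformly distributed and independent of the shifts. Carry out the construction for part (b) in $\mathbb R^d$, choosing the solution of least norm. The attack is then $u=Mu'$, where $u'$ is a function of the vectors $\mu_q+M^\top\zeta_q$. Their conditional law given $M$ does not depend on $M$, so $u/\|u\|$ is uniform on the unit sphere of $\mathbb R^D$. Each coordinate of a uniform unit vector exceeds $s$ in absolute value with probability at most $2e^{-Ds^2/2}$. Hence $\|u\|_\infty\le2\|u\|\sqrt{\ln D/D}$, except with probability $2/D$.

### C.4 Optimality

Here $n=k$, so we index samples by their clusters. Let $e$ be an on-manifold unit vector. Since the signals are arbitrary, we may prescribe each $P_o\tilde x_q$ freely.

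*Proof of Theorem 4.4(a).* Let $\mathcal C=\{\pi\in\mathbb R^k_+:\sum_qy_q\pi_q=0\}$. By Lemma C.4, its image under $\pi\mapsto\sum_q\pi_qP\zeta_q$ is a convex cone contained in no half-space of $V$ through the origin. The image is therefore all of $V$.

Take a preimage of $-\sum_qP\zeta_q$, add the all-ones vector, and normalize the sum to one. Do the same with $y_q\zeta_q$ in place of $\zeta_q$. This yields strictly positive probability vectors $\beta,\alpha\in\mathcal C$ with
$$\sum_q\beta_qP\zeta_q=0,\qquad\sum_q\alpha_qy_qP\zeta_q=0.$$
Choose $s>0$ with $s^2\beta_q\le\alpha_q$ for all $q$, and let $\tilde x_q=y_qse+P\zeta_q$. Then
$$\sum_q(\alpha_q\pm s^2y_q\beta_q)\,y_q\,(\tilde x_q,1)=s\,(e,\pm s).\tag{10}$$
Put $\Lambda=1/(s\sqrt{1+s^2})$ and $v=(2\Lambda s^2)^{-1/2}$. Define two neurons and their multipliers by
$$v_\pm=\pm v,\qquad(w_\pm,b_\pm)=v\Lambda s\,(\pm e,s),$$
$$\lambda_q=\Lambda(\alpha_q+s^2\beta_q),\qquad\phi'_{q,\pm}=\frac{\alpha_q\pm s^2y_q\beta_q}{\alpha_q+s^2\beta_q}.$$
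The input to neuron $\pm$ at $\tilde x_q$ is $v\Lambda s^2(1\pm y_q)$. It is positive on that neuron's class, where $\phi'_{q,\pm}=1$. It is zero on the other class, where $\phi'_{q,\pm}\in[0,1]$. All margins equal $2v^2\Lambda s^2=1$.

The first equation in (1) follows from (10). The second holds because the multipliers of each class sum to $\Lambda(1+s^2)/2$, and $\Lambda^2s^2(1+s^2)=1$. So this is a KKT point, and $Pw_\pm=0$. ∎

*Proof of Theorem 4.4(b).* Choose means with $\|\mu_q\|^2=d$ and $\langle\mu_q,\mu_r\rangle=-d/(20k)$ for $q\ne r$. This Gram matrix is positive definite, so such means exist for $d\ge k$. Condition (A4) holds with $\nu=0$ for large $d$.

Let $K_{qr}=\langle m_q,m_r\rangle+1$. As $d\to\infty$ with $k,g,\tau$ fixed, $K_{qq}/h\to1$ and $K_{qr}/d\to-1/(20k)$ in probability. So for large $d$, with probability at least $1-1/k$,
$$h/2\le K_{qq}\le2h,\qquad-h/(10k)\le K_{qr}<0\quad(q\ne r).$$
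Take one neuron for each cluster:
$$(w_q,b_q)=K_{qq}^{-3/4}(m_q,1),\qquad v_q=y_qK_{qq}^{-1/4},\qquad\lambda_q=K_{qq}^{-1/2}.$$
Among the training points, neuron $q$ is active only at $m_q$. All margins equal one, and substitution verifies (1).

For $r\in Q_+$ and $z\in V$,
$$\mathcal N_\theta(m_r+z)=\sum_qy_q\,\phi(K_{qr}+\langle\zeta_q,z\rangle)/K_{qq}.$$
The term $q=r$ is at least $1-2|\langle\zeta_r,z\rangle|/h$. Each term with $q\in Q_-$ is at least $-2|\langle\zeta_q,z\rangle|/h$. Each remaining term is at least $\phi(\langle\zeta_q,z\rangle)/(2h)-1/(20k)$.

Add and subtract $\phi(\langle\zeta_q,z\rangle)/(2h)$ for $q\in Q_-\cup\{r\}$, and apply Cauchy–Schwarz over these at most $2k_-$ indices. This gives
$$\mathcal N_\theta(m_r+z)\ge\frac{19}{20}+\frac1{2h}\sum_{q\in[k]}\phi(\langle\zeta_q,z\rangle)-\frac5{2h}\sqrt{2k_-}\,\|PZ\|\,\|z\|.\tag{11}$$

Suppose $g\le(1-\varepsilon)^2k/2$. With probability tending to one, Lemma C.4 bounds the sum in (11) below by $a_\varepsilon\tau k\|z\|$, and (F2) gives $\|PZ\|\le3\tau\sqrt k$. If $k_-\le a_\varepsilon^2k/450$, then the output is at least $19/20$ for every $z\in V$.

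Suppose instead that $g\ge k/2$. Then $\|PZ\|\le3\tau\sqrt g$ with probability tending to one. Dropping the sum in (11), the output is positive whenever $\|z\|\le h/(12\tau\sqrt{gk_-})$. ∎

*Proof of Theorem 4.4(c).* Let $\bar\zeta_\pm$ be the average of $P\zeta_q$ over $Q_\pm$. By Gaussian concentration, except with probability $(k+2)e^{-g/2}$,
$$\|P\zeta_q\|\le2\tau\sqrt g\quad(q\in[k]),\qquad\|\bar\zeta_\pm\|\le\tau\sqrt{8g/k}.$$
Let $\tilde x_q=y_qRe/\sqrt2+\eta_q$ with $\eta_q=P\zeta_q+\omega_q$. We take $\omega_q=0$ for the first claim. For the second we take $\omega_q=-\bar\zeta_{y_q}$, which has norm at most $\bar\omega$ when $g\tau^2\le k\bar\omega^2/8$. In both cases $\|\eta_q\|^2+1\le R^2/4$. Hence $\|\tilde x_q\|\le R$ and
$$y_qy_r(\langle\tilde x_q,\tilde x_r\rangle+1)\ge R^2/4\qquad(q,r\in[k]).\tag{12}$$

Consider any KKT point. If $v_j\ne0$, the second equation in (1) shows that some $a_{ij}$ is positive. By (2) and (12), a neuron in $J_\pm$ then has positive input on class $\pm$ and negative input on the other class. Therefore
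$$\mathcal N_\theta=\beta_+\phi(\ell_+)-\beta_-\phi(\ell_-),$$
where $\beta_\pm>0$ and $\ell_\pm(x)$ is the $\lambda$-weighted average of $\langle\tilde x_q,x\rangle+1$ over $Q_\pm$.

Let $\hat\eta_\pm$ and $\bar\eta_\pm$ be the $\lambda$-weighted and uniform averages of $\eta_q$ over $Q_\pm$. The margin of $q\in Q_\pm$ is
$$\beta_\pm\big(R^2/2+1+\langle\hat\eta_\pm,\eta_q\rangle\big).$$
It takes its minimum value wherever $\lambda_q>0$, so its weighted average is at most its uniform average. Thus $\|\hat\eta_\pm\|^2\le\langle\hat\eta_\pm,\bar\eta_\pm\rangle$, and so $\|\hat\eta_\pm\|\le\|\bar\eta_\pm\|$.

By (12), an attack on a training point must change $\ell_+$ or $\ell_-$ by at least $R^2/4$. An off-manifold $z$ changes $\ell_\pm$ by $\langle\hat\eta_\pm,z\rangle$. Without noise, $\bar\eta_\pm=\bar\zeta_\pm$, and therefore
$$\rho_\perp(\tilde x_q)\ge\frac{R^2}{4\tau\sqrt{8g/k}}\ge\frac{R^2\sqrt k}{12\tau\sqrt g}.$$
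With the stated noise, $\bar\eta_\pm=0$. Then $\hat\eta_\pm=0$, so $Pw_j=0$ for all $j$. ∎
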